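\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\V}{\operatorname{\mathbb{V}}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\hf}{\hat{f}_\triangle}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\AlgOne}{\textsf{ARRFull}$_{\triangle}$}
\newcommand{\AlgTwo}{\textsf{ARROneNS}$_{\triangle}$}
\newcommand{\AlgThree}{\textsf{ARRTwoNS}$_{\triangle}$}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}~~}

\begin{document}

\title{\Large\bf A Short Proof of the Utility Theorem for Communication-Efficient\\ Triangle Counting under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Triangles can be counted under LDP (Local Differential Privacy) at a low communication cost if noisy edges are sampled and each user downloads only some of them. Imola, Murakami, and Chaudhuri give three algorithms of this kind. Their main utility theorem states that the estimates are unbiased and bounds the expected $l_2$ loss by the numbers of 4-cycles, 3-stars, and 2-stars. However, its proof treats the algorithms in turn and relies on an enumeration of small subgraphs.

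We give one short proof for all three algorithms, with the same constants. The enumeration is replaced by a single observation: when two candidate triangles share a pair of nodes, the larger node of that pair is adjacent to both remaining nodes. The proof also covers a configuration that the enumeration omits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The number of triangles is a standard measure of how clustered a social graph is. Under edge LDP \cite{Qin}, it has to be estimated from reports that users randomize on their own. This is difficult because a user knows at most two sides of any triangle. A second round of interaction helps, since she can look up the third side in a noisy graph collected at the first round \cite{IMC21}. The price is that she has to download that graph.

Imola, Murakami, and Chaudhuri \cite{IMC22} lower this price with three algorithms, \AlgOne{}, \AlgTwo{}, and \AlgThree{}. Their main utility theorem \cite[Theorem~2]{IMC22} shows that, at equal download cost, the last two suppress the error due to 4-cycles. This effect is their \emph{4-cycle trick}.

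The proof in \cite[Appendix~G.2]{IMC22} has three variance calculations. The first writes the estimate as a linear form and needs a lemma on sums of squared common-neighbor counts. The second sums over six-tuples of indices, lists five types of subgraphs, and determines how many tuples map to each type. The third reuses this list with new probabilities.

\head{Our Contributions.}Our results are as follows:
\begin{itemize}
\item We prove the theorem for all three algorithms at once, for every graph and with the original constants (Theorem~\ref{thm:main}). The proof takes less than a page and uses only basic properties of expectation and variance.
\item We close a gap. The list in \cite{IMC22} omits a triangle with a pendant edge, which contributes positive covariance. Our count includes it at no cost.
\item As a by-product, the coefficient of the 3-star count for \AlgTwo{} drops from $6$ to $2$.
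\end{itemize}
Appendix~\ref{sec:proof} contains the complete proof. Appendix~\ref{sec:notes} documents the omitted configuration and a sign misprint in the original statement. The privacy analysis and the double clipping technique of \cite{IMC22} are separate matters, which we neither use nor revisit.

\head{Technical Novelty.}The computation of the mean, the covariance expansion, and the link between a shared third side and a 4-cycle all come from \cite{IMC22}. The new step is the count of the other dependent pairs. The original proof starts from the users who count two triangles and asks which subgraph they see. We start from the noisy bit that the two triangles share. This locates the center of a 3-star immediately, so no subgraphs have to be listed or excluded.

\section{Related Work}
\label{sec:related}

\head{Triangle Counting.}Bounding the variance of a sum of indicators by its mean plus a sum over dependent pairs is the classical second moment method \cite[Section~4.3]{AS}. Tsourakakis \textit{et al.}~\cite{Doulion} analyze non-private edge sampling through the pairs of triangles that share an edge. Our variance bound follows this pattern.

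\head{LDP on Graphs.}Eden \textit{et al.}~\cite{ELRS} determine the variance of a one-round estimator based on randomized response \cite{Warner}. They also reduce the problem to triples that share two nodes. Hillebrand \textit{et al.}~\cite{HSS23} reduce communication by hashing and bound the variance of their mechanism by counts of 2-stars, 4-cycles, and walks. The algorithms in \cite{HSS25,MPSL} reorder the nodes so that few 4-cycles contribute to the variance. Recently, Chen and Peng \cite{CP} obtained interactive algorithms whose error has optimal polynomial dependence on the number of nodes and the maximum degree.

These results concern other estimators. We know of no proof of the bounds for \AlgTwo{} and \AlgThree{} other than the one in \cite{IMC22}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

Let $G$ be a simple undirected graph with nodes (users) $1,\ldots,n$, edge set $E$, and maximum degree $d_{max}$. We write $jk$ for the unordered pair $\{j,k\}$. A $k$-star is a node together with a set of $k$ of its neighbors, called leaves. Let $f_\triangle(G)$, $C_4(G)$, and $S_k(G)$ be the numbers of triangles, 4-cycles, and $k$-stars in $G$. These subgraphs need not be induced. The expected $l_2$ loss of an estimate $\hf(G)$ is
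\[
l_2^2(f_\triangle(G),\hf(G))=\E\big[(\hf(G)-f_\triangle(G))^2\big].
\]

\subsection{Algorithms}
\label{sub:algorithms}

We recall \cite[Algorithm~1]{IMC22}. Its parameters are privacy budgets $\epsilon_1,\epsilon_2>0$ and a probability $\mu\in(0,\frac{e^{\epsilon_1}}{e^{\epsilon_1}+1}]$. (The estimate is undefined if one of them is zero.) Put $\rho=e^{-\epsilon_1}$, and let $r=1$, $2$, and $3$ for \AlgOne{}, \AlgTwo{}, and \AlgThree{}, respectively.

\head{First Round.}For every $j<k$, user $k$ sends a bit $X_{jk}$ to the server. These bits are mutually independent, and
\begin{equation}
\Pr[X_{jk}=1]=\begin{cases}\mu & (jk\in E)\\ \mu\rho & (jk\notin E).\end{cases}
\label{eq:bits}
\end{equation}

\head{Second Round.}User $i$ downloads the set $M_i$ of pairs $jk$ with $j<k<i$ that satisfy
\begin{equation}
X_{jk}=1\quad(r=1),\qquad X_{jk}X_{ki}=1\quad(r=2),\qquad X_{jk}X_{ki}X_{ji}=1\quad(r=3).
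\label{eq:message}
\end{equation}
Let $s_i$ be the number of pairs $jk$ of her neighbors with $j<k<i$, and let $t_i$ be the number of these that lie in $M_i$. She sends $t_i-\mu^r\rho s_i+L_i$, where $L_i$ is fresh, independent Laplacian noise of scale $d_{max}/\epsilon_2$. Thus $\E[L_i]=0$ and $\V[L_i]=2d_{max}^2/\epsilon_2^2$. The server outputs
\begin{equation}
\hf(G)=\frac{1}{\mu^r(1-\rho)}\sum_{i=1}^n\big(t_i-\mu^r\rho s_i+L_i\big).
\label{eq:estimate}
\end{equation}

\section{Unified Utility Analysis}
\label{sec:analysis}

\subsection{Overview}

By \eqref{eq:message}, each algorithm counts a candidate triangle exactly when $r$ of its three noisy bits, at prescribed positions, equal $1$. Two different candidates share at most one bit. Hence the variance is controlled by the number of pairs that share one.

If the shared bit lies opposite the counting user in both candidates, they form a 4-cycle. Otherwise the shared pair is an edge of $G$, and its larger endpoint is adjacent to the three other nodes. This gives a 3-star. The constants $2=2!$ and $6=3!$ below are just the numbers of ways to order two or three nodes.

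\subsection{Theoretical Analysis}

\begin{theorem}[{\cite[Theorem~2]{IMC22}}]
\label{thm:main}
For every graph $G$ and all $\epsilon_1,\epsilon_2,\mu$ as in Section~\ref{sub:algorithms}, the estimates $\hf^F(G)$, $\hf^O(G)$, and $\hf^T(G)$ of \AlgOne{}, \AlgTwo{}, and \AlgThree{} have expectation $f_\triangle(G)$, and
\begin{align*}
l_2^2(f_\triangle(G),\hf^F(G))&\le\frac{2C_4(G)+S_2(G)}{\mu(1-\rho)^2}+\frac{2nd_{max}^2}{\mu^2(1-\rho)^2\epsilon_2^2},\\
l_2^2(f_\triangle(G),\hf^O(G))&\le\frac{\mu(2C_4(G)+6S_3(G))+S_2(G)}{\mu^2(1-\rho)^2}+\frac{2nd_{max}^2}{\mu^4(1-\rho)^2\epsilon_2^2},\\
l_2^2(f_\triangle(G),\hf^T(G))&\le\frac{\mu^2(2C_4(G)+6S_3(G))+S_2(G)}{\mu^3(1-\rho)^2}+\frac{2nd_{max}^2}{\mu^6(1-\rho)^2\epsilon_2^2}.
\end{align*}
\end{theorem}

The statement in \cite{IMC22} prints $1-e^{\epsilon_1}$ where we have $1-\rho=1-e^{-\epsilon_1}$. This is a misprint: the proof and Table~1 of that paper use $1-\rho$, and the printed version is false (Appendix~\ref{sec:notes}).

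In all three bounds, the 4-cycle count carries the factor $\mu^{r-1}$ relative to the 2-star count. This is the 4-cycle trick. Counting one candidate requires $r$ bits to equal $1$, while counting a dependent pair requires $r-1$ more.

\section{Conclusions}

We proved the utility theorem of \cite{IMC22} by one covariance bound and one count. The three algorithms differ only in the number $r$ of noisy bits that a candidate triangle uses, and every dependent pair of candidates is encoded by a 4-cycle or a 3-star.

\begin{thebibliography}{11}

\bibitem{AS}
N.~Alon and J.~H. Spencer.
\newblock {\em The Probabilistic Method}, 4th edition.
\newblock Wiley, 2016.

\bibitem{CP}
X.~Chen and P.~Peng.
\newblock The power of interaction in locally edge-private subgraph counting.
\newblock arXiv:2611.05038, 2026.

\bibitem{ELRS}
T.~Eden, Q.~C. Liu, S.~Raskhodnikova, and A.~Smith.
\newblock Triangle counting with local edge differential privacy.
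\newblock In {\em Proc. ICALP'23}, 2023. arXiv:2305.02263.

\bibitem{HSS23}
Q.~Hillebrand, V.~Suppakitpaisarn, and T.~Shibuya.
\newblock Communication cost reduction for subgraph counting under local differential privacy via hash functions.
\newblock arXiv:2312.07055, 2023.

\bibitem{HSS25}
Q.~Hillebrand, V.~Suppakitpaisarn, and T.~Shibuya.
\newblock Cycle counting under local differential privacy for degeneracy-bounded graphs.
\newblock In {\em Proc. STACS'25}, 2025. arXiv:2409.16688.

\bibitem{IMC21}
J.~Imola, T.~Murakami, and K.~Chaudhuri.
\newblock Locally differentially private analysis of graph statistics.
\newblock In {\em Proc. USENIX Security'21}, pages 983--1000, 2021.

\bibitem{IMC22}
J.~Imola, T.~Murakami, and K.~Chaudhuri.
\newblock Communication-efficient triangle counting under local differential privacy.
\newblock In {\em Proc. USENIX Security'22}, 2022. Numbering refers to the full version, arXiv:2110.06485.

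\bibitem{MPSL}
P.~Mundra, C.~Papamanthou, J.~Shun, and Q.~C. Liu.
\newblock Practical and accurate local edge differentially private graph algorithms.
\newblock arXiv:2506.20828, 2025.

\bibitem{Qin}
Z.~Qin, T.~Yu, Y.~Yang, I.~Khalil, X.~Xiao, and K.~Ren.
\newblock Generating synthetic decentralized social graphs with local differential privacy.
\newblock In {\em Proc. CCS'17}, pages 425--438, 2017.

\bibitem{Doulion}
C.~E. Tsourakakis, U.~Kang, G.~L. Miller, and C.~Faloutsos.
\newblock {DOULION}: Counting triangles in massive graphs with a coin.
\newblock In {\em Proc. KDD'09}, pages 837--846, 2009.

\bibitem{Warner}
S.~L. Warner.
\newblock Randomized response: A survey technique for eliminating evasive answer bias.
\newblock {\em Journal of the American Statistical Association}, 60(309):63--69, 1965.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

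Call a set $T=\{j,k,i\}$ with $j<k<i$ a \emph{wedge} if $ji,ki\in E$, and call $jk$ its \emph{base}. In other words, the largest node of a wedge is adjacent to the other two. The set $\calW$ of wedges satisfies $|\calW|\le S_2(G)$. Let $B_T$ consist of the first $r$ of the pairs $jk,ki,ji$, and put $Y_T=\prod_{e\in B_T}X_e$. By \eqref{eq:message} and \eqref{eq:estimate},
\begin{equation}
\mu^r(1-\rho)\,\hf(G)=\sum_{T\in\calW}(Y_T-\mu^r\rho)+\sum_{i=1}^nL_i.
\label{eq:sum}
\end{equation}

\head{Unbiased Estimators.}Every pair in $B_T$ other than the base is an edge of $G$. So by \eqref{eq:bits}, $\E[Y_T]-\mu^r\rho$ equals $\mu^r(1-\rho)$ if the base is an edge, and $0$ otherwise. The wedges whose base is an edge are exactly the triangles. Hence \eqref{eq:sum} gives $\E[\hf(G)]=f_\triangle(G)$.

\head{$l_2$ Loss of Estimators.}The loss therefore equals $\V[\hf(G)]$. We have $\V[Y_T]\le\E[Y_T]\le\mu^r$. For $T\ne T'$, the variables $Y_T$ and $Y_{T'}$ are independent unless $B_T\cap B_{T'}\ne\emptyset$. In that case $|B_T\cup B_{T'}|=2r-1$, since distinct triples have at most one pair in common. Then $\cov(Y_T,Y_{T'})\le\E[Y_TY_{T'}]\le\mu^{2r-1}$. Let $N$ be the number of ordered pairs $(T,T')$ of distinct wedges with $B_T\cap B_{T'}\ne\emptyset$. By \eqref{eq:sum} and the independence of the $L_i$,
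\begin{equation}
\mu^{2r}(1-\rho)^2\,\V[\hf(G)]\le\mu^rS_2(G)+\mu^{2r-1}N+\frac{2nd_{max}^2}{\epsilon_2^2}.
\label{eq:variance}
\end{equation}

\head{Counting the Dependent Pairs.}Take a pair counted by $N$, and let $pq\in B_T\cap B_{T'}$ with $p<q$. Write $T=\{p,q,x\}$ and $T'=\{p,q,y\}$. The nodes $p,q,x,y$ are distinct, and the tuple $(p,q,x,y)$ determines $(T,T')$. The largest node of $T$ is $q$ or $x$, so in either case $qx\in E$. Likewise $qy\in E$.
\begin{enumerate}
\item Suppose that $pq$ is the base of both wedges. Then $p$-$x$-$q$-$y$-$p$ is a 4-cycle whose two smallest nodes are $p<q$. Each 4-cycle thus arises from at most $2$ tuples.
\item Otherwise $r\ge2$ and $pq\in E$. Then $p,x,y$ are the leaves of a 3-star centered at $q$. Each 3-star arises from at most $3!=6$ tuples.
\end{enumerate}
Hence $N\le2C_4(G)$ for $r=1$, and $N\le2C_4(G)+6S_3(G)$ for $r=2,3$. Substituting into \eqref{eq:variance} and dividing by $\mu^{2r}(1-\rho)^2$ gives the three bounds. \qed

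\head{Remark.}For $r=2$, the set $B_T$ contains only pairs that are consecutive in the increasing order of $T$. So in case~2, neither $x$ nor $y$ lies between $p$ and $q$, and $p$ is the largest leaf below $q$. The 3-star then determines $p$. Consequently, $6S_3(G)$ can be replaced by $2S_3(G)$ in the bound for \AlgTwo{}.

\section{Notes on the Original Statement and Proof}
\label{sec:notes}

The proof above does not depend on this appendix.

\head{The Sign of the Exponent.}Let $G$ be a single edge. It has no wedges, stars with two or more leaves, or 4-cycles. By \eqref{eq:sum}, the loss is exactly $2nd_{max}^2/(\mu^{2r}(1-\rho)^2\epsilon_2^2)$, so Theorem~\ref{thm:main} holds with equality. Since $(1-e^{\epsilon_1})^2=e^{2\epsilon_1}(1-\rho)^2$, the bounds as printed in \cite{IMC22} fail on this graph by the factor $e^{2\epsilon_1}$.

\head{The Omitted Configuration.}Let $n=4$, $E=\{13,23,24,34\}$, and $r\in\{2,3\}$. The wedges are $T=\{2,3,4\}$ and $T'=\{1,2,3\}$. Both use the bit $X_{23}$, and
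\[
\cov(Y_T,Y_{T'})=\rho\mu^{2r-1}(1-\mu)>0.
\]
Their edges together form a triangle with a pendant edge. The enumeration in \cite[Appendix~G.2]{IMC22} does not count this pair: the graph has no 4-cycle, and the 3-star case there requires both wedges to be counted by the same user. In Appendix~\ref{sec:proof}, the pair falls under case~2 with $(p,q,x,y)=(2,3,4,1)$ and is charged to the 3-star centered at node $3$.

\end{document}
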